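# The Shotgun Assembly Threshold for Gibbs Sources of Multidimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when an $n\times\cdots\times n$ sample can be recovered from its empirical distribution of overlapping $k$-blocks, where $k^d\sim c\log n$. Consider a stationary Gibbs source on $\mathbb Z^d$, $d\ge2$, with a finite alphabet and an absolutely summable interaction, at any temperature and in any phase. We prove that the threshold is
$$c^*=\max_{1\le j\le d}\ \frac{j}{h_{2^j/(2^j-1)}},$$
where $h_\alpha$ is the Rényi entropy rate. In the plane, $c^*=2/h_{4/3}$. Above $c^*$, a polynomial-time algorithm that knows nothing about the source recovers the sample with probability tending to one. Below $c^*$ no method does. There, except for at most $d-1$ values of $c$, the same algorithm attains the optimal exponent for the number of lost sites. For an arbitrary ergodic source of entropy rate $h>0$, we show that the number of arrays sharing the block distribution of the sample has exponential rate $h$ if $c<d/h$, and rate $0$ if $c>d/h$.

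## 1. INTRODUCTION

The empirical distribution of $k$-blocks is the basic statistic of universal source coding. Krüger, Montúfar, Seiler and Siegmund-Schultze [6] showed that, for every ergodic source on $\mathbb Z^d$, the non-overlapping $k$-blocks of a sample of side $n$ reveal the entropy rate $h$, provided $k\to\infty$ and $k^dh$ stays below a fixed fraction of $\log n^d$. They obtained universally typical sets by counting the arrays with a given block distribution.

Longer blocks contain a different kind of information. At some point their counts determine the sample itself, if overlapping blocks are included. This cannot happen in dimension one or higher while the blocks are short enough for the counting statistics to be reliable. It is natural to ask where it does happen, and whether the geometry of the lattice affects the answer.

This is the shotgun assembly problem of Mossel and Ross [7]. For independent letters on the line, the threshold is $k\sim 2\log n/h_2$, where $h_2$ is the Rényi entropy of order two (see [2, 8]). For independent uniform letters and $d\ge2$, Ding and Liu [3] found the threshold $k^d\sim d\log n/\log|\mathcal A|$. Narayanan and Yap [9] treated the binary planar case. Raymond, Bland and McGoff [13] gave bounds in terms of $h_2$ for independent letters on groups. Non-uniform labels in the lattice model are the subject of a recent paper by Gaudio, Guan and Jin [4]. We have not checked how far their results overlap with the independent case of ours, and we claim no priority for that case.

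Here we determine the threshold for interacting sources in every dimension $d\ge2$. The result covers all stationary Gibbs sources with an absolutely summable interaction. It needs no uniqueness or mixing assumption, but it excludes hard constraints. The threshold is given by the free energy at temperatures lower than that of the source. For example, a sample of the planar Ising model at inverse temperature $\beta$ is governed by $4P(\beta)-3P(4\beta/3)$, where $P$ is the pressure.

The unusual Rényi orders have a geometric explanation. The blocks containing an interior site fill a cube made of $2^d$ essentially disjoint blocks. Given a library $S$ of blocks, about $n^d\mu(S)^{2^d}$ sites are surrounded by words of $S$. If this number is much larger than $|S|$, the block counts cannot record all the letters at those sites. Optimizing over $S$ with Hölder's inequality gives the order $2^d/(2^d-1)$. On a $j$-dimensional face of the sample, $d$ is replaced by $j$. The main work is to prove that there is no other obstruction.

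Several ingredients come from earlier work. Growing the picture through unique blocks around small defects, and counting block distributions to prove non-identifiability, both appear in [3]. Replacing a repeated block by a pointer is the method of recurrence theorems such as [11]. We add a probability bound for arbitrary systems of repetitions, and use it to show that the last defects cannot sustain one another.

## 2. SETTINGS

Let $\mathcal A$ be a finite alphabet with at least two letters. Put $\Lambda_n=\{0,\dots,n-1\}^d$ and $\Sigma^n=\mathcal A^{\Lambda_n}$. A *source* is a translation-invariant probability measure $\mu$ on $\mathcal A^{\mathbb Z^d}$. Its marginal on $\Sigma^n$ is $\mu^n$, and the *sample* $x=x^n$ is the restriction of a realization to $\Lambda_n$. Logarithms are dyadic and distances are taken in the maximum norm. We write *whp* for "with probability tending to one".

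An *$\ell$-cube* is a set $t+\Lambda_\ell$, and $t$ is its *position*. The word that $x$ carries on it is $x_t^\ell\in\Sigma^\ell$. An $\ell$-cube in $\Lambda_n$ at position $t$ is *repeated at* $s$ if $s\ne t$, $s+\Lambda_\ell\subset\Lambda_n$ and $x_s^\ell=x_t^\ell$.

Throughout, $k=k(n)$ satisfies
$$k^d/\log n\longrightarrow c\in(0,\infty).$$
The $k$-cubes in $\Lambda_n$ are called *windows*, and their words are called *cards*. The *deck* of $x$ is the multiset of its cards. It is equivalent to the overlapping empirical $k$-block distribution. The set of all arrays in $\Sigma^n$ with the same deck as $x$ is denoted by $T_k(x)$. An *estimator* is a sequence of maps from decks to $\Sigma^n$, and it may depend on $\mu$.

We call $\mu$ *decoupled* if $\mu^1$ is not a point mass and there are finite numbers $\eta_\ell=o(\ell^d)$ such that
$$2^{-\eta_\ell}\mu^\ell(a)\mu(E)\le\mu([a]\cap E)\le2^{\eta_\ell}\mu^\ell(a)\mu(E)\tag{1}$$
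for every $a\in\Sigma^\ell$ and every event $E$ determined by the sites outside $\Lambda_\ell$. Here $[a]$ is the cylinder set of $a$. This is Pfister's asymptotic decoupling [12], without a gap between the two regions.

Every stationary Gibbs measure for a translation-invariant, absolutely summable interaction is decoupled, since a change of boundary condition changes the energy of a cube by $o(\ell^d)$ uniformly [5]. Inequality (1) also survives passage through a memoryless channel, so non-constant noisy versions of Gibbs fields are included.

Let $\mu$ be decoupled. By (1) with $\ell=1$, there is $\theta<1$ such that almost surely
$$\mu\big(x(0)=a\mid\text{all other sites}\big)\le\theta\qquad(a\in\mathcal A).\tag{2}$$
For $0<\lambda<1$ put $\alpha(\lambda)=1/(1-\lambda)$, and define
$$\varphi(\lambda)=-\lim_{\ell\to\infty}\ell^{-d}\log\|\mu^\ell\|_{\alpha(\lambda)},\qquad \|\mu^\ell\|_\alpha=\Big(\sum_a\mu^\ell(a)^\alpha\Big)^{1/\alpha}.$$
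To see that the limit exists, cut a large cube into $\ell$-cubes and apply (1). The upper and lower limits are then within $\eta_\ell/\ell^d$ of the $\ell$-th term. Sides not divisible by $\ell$ are handled by the monotonicity of the norm in the side length.

We have $\varphi(\lambda)=\lambda h_{\alpha(\lambda)}$, where $h_\alpha$ is the *Rényi entropy rate*. The function $\varphi$ is nondecreasing, and (2) gives $\log(1/\theta)\le h_\alpha\le\log|\mathcal A|$.

For $1\le j\le d$ define
$$c_j=\frac{j}{h_{2^j/(2^j-1)}}=\frac{j}{2^j\varphi(2^{-j})},\qquad c^*=\max_j c_j,$$
and, for $c<c_j$,
$$\gamma_j(c)=\inf_{0<\lambda<2^{-j}}\frac{j-2^jc\,\varphi(\lambda)}{1-2^j\lambda}.\tag{3}$$
The monotonicity of $\varphi$ gives $\gamma_j(c)>0$, and letting $\lambda\to0$ gives $\gamma_j(c)\le j$. For $c<c^*$ put $\gamma(c)=\max\{\gamma_j(c):c<c_j\}$.

## 3. RESULTS

Our main result describes how much of a sample its deck determines.

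**Theorem 3.1 (Assembly threshold).** *Let $d\ge2$, let $\mu$ be decoupled, and let $\varepsilon>0$.*

a) *If $c>c^*$, the algorithm of Definition 3.3 recovers the whole sample whp. In particular, $T_k(x)=\{x\}$ whp.*

b) *If $c<c^*$, every estimator is whp wrong at $n^{\gamma(c)-\varepsilon}$ sites or more. In particular, $|T_k(x)|>1$ whp.*

c) *If $c<c^*$ and $c\notin\{c_1,\dots,c_d\}$, the algorithm whp recovers all but at most $n^{\gamma(c)+\varepsilon}$ sites.*

*The algorithm runs in polynomial time, does not depend on $\mu$, and never writes a wrong letter.*

For uniform independent letters, $c^*=d/\log|\mathcal A|$, as in [3]. Since $\varphi$ is nondecreasing, $c_1\le c_2$ always holds, so $c^*=2/h_{4/3}$ in the plane.

In higher dimensions the maximum need not be attained at $j=d$. For independent bits with a small probability $p$ of a one, $\varphi(\lambda)\sim p\log e$ as $p\to0$, and hence $c_j\sim j2^{-j}/(p\log e)$. For $d\ge3$ and small $p$, the threshold is therefore set by the two-dimensional faces of the sample.

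For a Gibbs source at inverse temperature $\beta$, let $P(\beta)$ be the pressure, that is, the limiting logarithm of the partition function per site. Then
$$h_\alpha=\frac{\alpha P(\beta)-P(\alpha\beta)}{\alpha-1},\qquad 
c_j=\frac{j}{2^jP(\beta)-(2^j-1)P\big(\tfrac{2^j}{2^j-1}\beta\big)}.$$
Thus all stationary phases of one interaction have the same threshold. For the planar Ising model it is explicit through Onsager's formula.

Parts a) and c) rest on the next lemma. It allows the copies to overlap the original cubes, and it allows the repetitions to form cycles.

**Lemma 3.2 (Repetition lemma).** *Let $\mu$ be decoupled. Let $B_1,\dots,B_r$ be disjoint $\ell$-cubes in $\Lambda_n$, let $Y$ be a set of at most $M$ sites, where $M\ge1$, and let $\lambda_1,\dots,\lambda_r\in(0,\frac12]$. The probability that each $B_i$ is repeated at some site of $Y$ is at most*
$$2\prod_{i=1}^r 2^{\eta_\ell+1}M^{\lambda_i}\|\mu^\ell\|_{\alpha(\lambda_i)}.$$

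**Proof.** Let $\nu_i$ be the probability distribution on $\Sigma^\ell$ proportional to $(\mu^\ell)^{\alpha(\lambda_i)}$. Then
$$\nu_i(a)^{1-\lambda_i}=\mu^\ell(a)/\|\mu^\ell\|_{\alpha(\lambda_i)}.$$
Write $a_i$ for the word of $x$ on $B_i$, and $O$ for the complement of the cubes in $\Lambda_n$.

A *scheme* consists of three things: an order on $\mathbb Z^d$, either lexicographic or its reverse; a set $J\subset\{1,\dots,r\}$; and, for each $i\in J$, a site $s_i\in Y$ preceding the position of $B_i$. An array *obeys* the scheme if $B_i$ is repeated at $s_i$ for all $i\in J$.

Both orders are translation-invariant. In an array obeying the scheme, every letter of $B_i$ with $i\in J$ is therefore a copy of a specified earlier letter. The array is thus determined by $x|_O$ and $(a_i)_{i\notin J}$, so
$$\sum_{x\text{ obeying the scheme}}\mu(x|_O)\prod_{i\notin J}\nu_i(a_i)\le1.\tag{4}$$

Now let $x$ have positive probability and belong to the event in the lemma. Fix a repetition $s_i\in Y$ for each $i$. Choose one of the two orders by a fair coin. If $s_i$ precedes the position of $B_i$, put $i$ into $J$ with probability $2\lambda_i$. Then $i\in J$ with probability $\lambda_i$. Taking expected logarithms shows that some outcome satisfies
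$$M^{-|J|}\prod_{i\notin J}\nu_i(a_i)\ \ge\ \prod_iM^{-\lambda_i}\nu_i(a_i)^{1-\lambda_i}
=\prod_i\frac{\mu^\ell(a_i)}{M^{\lambda_i}\|\mu^\ell\|_{\alpha(\lambda_i)}}.$$
By (1), $\mu^n(x)\le2^{r\eta_\ell}\mu(x|_O)\prod_i\mu^\ell(a_i)$. Hence $x$ obeys a scheme for which
$$\mu^n(x)\le\Big(\prod_i2^{\eta_\ell}M^{\lambda_i}\|\mu^\ell\|_{\alpha(\lambda_i)}\Big)\,M^{-|J|}\,\mu(x|_O)\prod_{i\notin J}\nu_i(a_i).$$
Sum over $x$ using (4), and then over the schemes. There are $2^{r+1}$ choices of the order and of $J$, and at most $M^{|J|}$ choices of the sites $s_i$. ∎

We now describe the algorithm. A card $b$ is a *predecessor* of a card $a$ in direction $i$ if $b(u+e_i)=a(u)$ whenever $u$ and $u+e_i$ lie in $\Lambda_k$. We allow $b=a$.

**Definition 3.3 (Assembly algorithm).** The input is $n$, $k$ and a deck. Initially no site of $\Lambda_n$ is written.

1. If some card has no predecessor in any direction, write it on $\Lambda_k$. Otherwise stop.
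2. Call a window *complete* if all its sites are written. The *stock* is the deck with the card of each complete window removed once. Look for a window $W$ and an unwritten site $u\in W$ such that all cards of the stock that agree with the written part of $W$ have the same letter at $u$. Write that letter at $u$.
3. Repeat step 2 as long as possible.

Every written letter is correct for every array with the given deck. Indeed, a card at a position with $t_i>0$ has a predecessor in direction $i$, which justifies step 1. By induction, the stock consists of the cards of the incomplete windows. It therefore contains the true card of $W$, which justifies step 2. There are at most $n^d$ steps, and each takes polynomial time.

Without decoupling we can still find the exponential size of $T_k(x)$. It jumps at the block length appearing in the empirical-entropy theorem of [6].

**Theorem 3.4 (Ergodic sources).** *Let $d\ge1$, and let $\mu$ be ergodic with entropy rate $h>0$.*

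a) *If $c<d/h$, then $n^{-d}\log|T_k(x)|\to h$ almost surely. Moreover, there is $\kappa>0$ such that every estimator is, eventually almost surely, wrong at more than $\kappa n^d$ sites.*

b) *If $c>d/h$, then $n^{-d}\log|T_k(x)|\to0$ almost surely.*

Suppose that $d\ge2$, that $\mu$ is an ergodic Gibbs source, and that $P$ is differentiable at $\beta$. Then $h_\alpha\to h$ as $\alpha\downarrow1$, so (3) gives $\gamma(c)<d$ for $d/h<c<c^*$. The two theorems together give three regimes. Below $d/h$, a positive fraction of the sample is lost. Between $d/h$ and $c^*$, away from the values $c_j$, the number of lost sites is a power of $n$ with exponent in $(0,d)$. Above $c^*$, nothing is lost.

## 4. PROOFS

**Proof of Theorem 3.4.** The Shannon–McMillan–Breiman theorem for cubes [10] and the Borel–Cantelli lemma give the following fact.

$(*)$ If $U_n\subset\Sigma^n$ and $\limsup n^{-d}\log|U_n|<h$, then almost surely $x^n\in U_n$ for only finitely many $n$.

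*Libraries.* We use a variant of the typical sampling sets of [6]. Fix $0<\delta<\frac12$. Choose $\ell$ with $\ell^{-d}\le\delta$ and a set $C\subset\Sigma^\ell$ with $|C|\le2^{\ell^d(h+\delta)}$ and $\mu^\ell(C)>1-\delta^2$. Call an $\ell$-cube *rare* if its word is not in $C$.

Let $V_m\subset\Sigma^m$ consist of the words containing at most $\delta m^d$ rare cubes. Let $G_n\subset\Sigma^n$ consist of those containing at most $\delta^2n^d$. By the ergodic theorem, $x^n\in G_n$ eventually almost surely.

For a word in $V_m$, one of the $\ell^d$ shifted grids of $\ell$-cubes contains at most $\delta(m/\ell)^d$ rare cubes. Consequently, for large $m$,
$$|V_m|\le\ell^d(2|C|)^{(m/\ell)^d}|\mathcal A|^{\delta m^d+2d\ell m^{d-1}}\le2^{m^d(h+O(\delta))}.\tag{5}$$
In this proof the constants in $O(\delta)$ depend only on $d$, $c$ and $|\mathcal A|$.

*Part a).* We count the decks of arrays in $G_n$. Call a window *exceptional* if its card is not in $V_k$. A maximal disjoint family of exceptional windows has at most $\delta n^d/k^d$ members. Every exceptional window lies in the threefold concentric enlargement of a member.

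The positions of the members, together with the letters in their enlargements, take $O(\delta)n^d$ bits. They determine the multiset of exceptional cards. The rest of the deck is given by the multiplicities of the words in $V_k$. For small $\delta$, inequality (5) and $ch<d$ give $|V_k|=o(n^d/\log n)$. So for large $n$ the arrays in $G_n$ have at most $2^{O(\delta)n^d}$ different decks.

It follows that at most $2^{n^d(h-\varepsilon+O(\delta))}$ arrays in $G_n$ satisfy $|T_k(x)|\le2^{n^d(h-\varepsilon)}$. By $(*)$, with $\delta$ small, $\liminf n^{-d}\log|T_k(x)|\ge h$ almost surely.

Next choose $\kappa>0$ so that Hamming balls of radius $\kappa n^d$ have at most $2^{n^dh/2}$ elements. A given estimator makes at most $\kappa n^d$ errors on at most $2^{n^d(h/2+O(\delta))}$ arrays of $G_n$, and $(*)$ applies again.

Finally, let $x\in G_n$ and $y\in T_k(x)$. The deck determines the multiset of words on the $\ell$-cubes with positions in $\Lambda_{n-k+1}$. Hence $y$ has at most $\delta^2n^d+dkn^{d-1}$ rare cubes. So $T_k(x)\subset V_n$ for large $n$, and (5) gives the upper bound.

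*Part b).* Put $b=k-1$, and let $R(x)$ be the number of repeated $b$-cubes. We first show that $R(x)=o(n^d)$ almost surely.

Suppose that $x\in G_n$ and $R(x)\ge\varepsilon n^d$. For the lexicographic order or for its reverse, at least $\varepsilon n^d/2$ cubes are repeated at an earlier position. By double counting, at most $\delta n^d$ of the $b$-cubes carry a word outside $V_b$.

Fix one of the $b^d$ shifted grids of $b$-cubes. Encode a cube of the grid by the position of an earlier copy if there is one. Otherwise encode it by its index in $V_b$ if possible, and letter by letter if not. The flags, the order, the shift and the uncovered boundary sites cost $o(n^d)$ bits. As in Lemma 3.2, this description determines $x$. Its length, averaged over the grids, is at most
$$n^d\Big(h-\frac\varepsilon2\Big(h-\frac dc\Big)+O(\delta)\Big)+o(n^d).$$
Some grid does at least as well as the average. For small $\delta$, fact $(*)$ shows that such arrays occur only finitely often.

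Now read an array $y\in T_k(x)$ in lexicographic order. Record the letters at the sites having a coordinate less than $k-1$. Any other site is the last site of a window $t+\Lambda_k$, whose part $t+\Lambda_b$ has already been read. If exactly one card of the deck begins with the word $y_t^b$, the new letter is forced. Otherwise record it.

The number of letters recorded in the second way depends only on the deck, and is at most $R(x)$. Therefore $|T_k(x)|\le|\mathcal A|^{dkn^{d-1}+R(x)}$. ∎

**Proof of Theorem 3.1 b).** Fix $j$ with $c<c_j$, and fix $0<g<\gamma_j(c)$. It suffices to show that every estimator makes at least $n^g$ errors whp. The assertion about $T_k(x)$ then follows by using an estimator that returns some array with the given deck: if $T_k(x)=\{x\}$, it makes no error.

*A small library of large probability.* Call $(H,D)\in[0,\infty)^2$ *attainable* if, for every $\delta>0$ and all large $m$, there is $S\subset\Sigma^m$ with
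$$|S|\le2^{m^d(H+\delta)},\qquad \mu^m(S)\ge2^{-m^d(D+\delta)}.$$
Given $S\subset\Sigma^\ell$ of positive probability, fill a large cube with a grid of words from $S$, leaving the leftover sites unrestricted. By (1), the pair
$$\big(\ell^{-d}\log|S|,\ \ell^{-d}(\eta_\ell-\log\mu^\ell(S))\big)\tag{6}$$
is attainable. Using two libraries, with a common large $\ell$, on prescribed fractions of the grid shows that the attainable pairs form a convex set. We claim that
$$\inf\{D+\lambda H:(H,D)\text{ attainable}\}\le\varphi(\lambda)\qquad(0<\lambda<1).\tag{7}$$

Put $\alpha=\alpha(\lambda)$ and $Z=\sum_a\mu^\ell(a)^\alpha$, so that $Z\ge|\mathcal A|^{-(\alpha-1)\ell^d}$. For large $\ell$, the words of probability below $|\mathcal A|^{-2\ell^d}$ contribute at most $Z/2$ to this sum. Divide the other words into $O(\ell^d)$ classes, in each of which the probabilities differ by a factor of at most two. One class $S$ satisfies
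$$Z/O(\ell^d)\le\sum_{a\in S}\mu^\ell(a)^\alpha\le2^\alpha|S|\big(\mu^\ell(S)/|S|\big)^\alpha .$$
Thus $\mu^\ell(S)|S|^{-\lambda}\ge\|\mu^\ell\|_\alpha/O(\ell^d)$. Inserting this $S$ in (6) and letting $\ell\to\infty$ proves (7).

Next we show that some attainable pair satisfies
$$j-2^jcD>\max\{g,\ cH\}.\tag{8}$$
If none does, the convex set of points $(j-2^jcD-g,\ j-2^jcD-cH)$ misses the open positive quadrant. By separation, there is $\tau\in[0,1]$ such that all attainable pairs satisfy
$$j-(1-\tau)g\le2^jc\,(D+2^{-j}\tau H).$$
If $\tau=0$, the pair $(\log|\mathcal A|,0)$ gives $j\le g$, which is false. If $\tau>0$, then (7) gives $j-(1-\tau)g\le2^jc\,\varphi(2^{-j}\tau)$. For $\tau=1$ this contradicts $c<c_j$, and for $\tau<1$ it contradicts $g<\gamma_j(c)$.

Fix a pair satisfying (8), and choose $\delta>0$ such that
$$g':=j-2^jc(D+2\delta)>\max\{g,\ c(H+\delta)\}.$$
Fix a large $\ell$ with $\eta_\ell\le\delta\ell^d$, and a library $S\subset\Sigma^\ell$ as in the definition of attainability.

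*Sites surrounded by the library.* A *pivot* is a site $z=(z_1,\dots,z_j,0,\dots,0)$ with $z_i\in2k\mathbb Z\cap[2k,n-k]$ for $i\le j$. There are $n^{j+o(1)}$ pivots. The windows containing $z$ fill the box
$$R_z=z+[-(k-1),k-1]^j\times[0,k-1]^{d-j}.$$
These boxes are disjoint, and each has at most $2^jk^d$ sites.

Call $z$ *poor* if every cube $z+\ell v+\Lambda_\ell\subset R_z$ with $v\in\mathbb Z^d\setminus\{0\}$ carries a word of $S$. This does not depend on the letter at any pivot. By (1), conditionally on everything outside $R_z$, the pivot $z$ is poor with probability at least $2^{-2^jk^d(D+2\delta)}$. The number $m$ of poor pivots therefore dominates a binomial variable of mean $n^{g'+o(1)}$. Hence $m\ge n^{g'-o(1)}$ whp.

Whatever the letter at a poor pivot is, the cards containing it belong to a fixed set $V$ with
$$|V|\le k^d\,|S|^{(k/\ell)^d}\,|\mathcal A|^{2d\ell k^{d-1}+\ell^d}\le n^{c(H+\delta)+o(1)}.$$
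Here $k^d$ bounds the number of locations of the pivot in the window, and the last factor accounts for the sites outside the constrained cubes.

*Counting decks.* Condition on the set of poor pivots and on the letters at all other sites, and assume $m\ge n^{g'-o(1)}$. Only the multiplicities of the words in $V$ can still vary. So at most $(n^d+1)^{|V|}=2^{o(m)}$ decks are possible, and an estimator has at most that many possible outputs.

By (2), any prescribed letters on $q$ of the poor pivots have conditional probability at most $\theta^q$. The conditional probability that the estimator makes at most $\kappa m$ errors is therefore at most
$$2^{o(m)}\binom{m}{\lfloor\kappa m\rfloor}\theta^{(1-\kappa)m}.$$
This tends to zero for a sufficiently small constant $\kappa>0$. Since $\kappa m\ge n^g$ for large $n$, the proof is complete. ∎

**Proof of Theorem 3.1 a) and c).** In c) we may assume that $\gamma(c)<d$, since otherwise there is nothing to prove. In both parts there is then $\lambda\in(0,\frac12]$ with
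$$c\,\varphi(\lambda)>d\lambda.\tag{9}$$
If $c>c_d$, take $\lambda=2^{-d}$. If $c<c_d$, use $\gamma_d(c)<d$ and (3).

Put $\ell=k-1$. For each fixed $\lambda'\in(0,\frac12]$,
$$2^{\eta_\ell+1}\|\mu^\ell\|_{\alpha(\lambda')}=n^{-c\varphi(\lambda')+o(1)}.\tag{10}$$

Suppose that the algorithm has carried out step 1 and has then stopped. The description of the stock gives the following property.

**(S)** If $W$ is an incomplete window, there is $v\ne0$ such that $W+v$ is an incomplete window and $x(w+v)=x(w)$ for every written $w\in W$.

Indeed, the true card of $W$ is in the stock, and step 2 would apply if no other card of the stock agreed with the written part of $W$.

*1. Repetitions are isolated.* Apply Lemma 3.2 with $Y=\Lambda_n$. By (9) and (10), there is $\delta>0$ such that, for large $n$, any $r$ given disjoint $\ell$-cubes are all repeated with probability at most $2n^{-\delta r}$. Fix an integer $r>d/\delta$. Since $k=n^{o(1)}$, a union bound shows that the following event $\mathcal E$ holds whp:

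- no repeated $\ell$-cube is contained in $\Lambda_{k^2}$;
- no $k^2$-cube in $\Lambda_n$ contains $r$ disjoint repeated $\ell$-cubes.

In steps 2–4 we assume that $\mathcal E$ holds and that $n$ is large.

*2. Enclosing the defects.* Let $\Pi=\Lambda_{n-k+1}$ be the set of window positions. Call a position *bad* if its window contains a repeated $\ell$-cube. We claim that the bad positions are covered by boxes $Q_1,Q_2,\ldots\subset\Pi$ of diameter less than $2rk$, at mutual distance at least $k$, none of which contains the origin.

We use the rectangle process of [1]. Start with the bad positions as one-point boxes. Whenever two boxes are at distance less than $k$, replace them by the smallest box containing both. At every stage, and in every coordinate direction, the projections of the bad positions in a box include both endpoints of its side and have gaps less than $k$.

Suppose that a box of diameter at least $2rk$ appears. The first such box has diameter less than $(4r+1)k$. Along its longest side we can successively choose $r$ bad positions whose coordinates increase by amounts in $[k,2k)$. Their windows are disjoint and lie in a common $k^2$-cube, contrary to $\mathcal E$. So all boxes have diameter less than $2rk$. Each contains a bad position, so by the first condition of $\mathcal E$ none contains the origin.

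*3. All windows outside the boxes are completed.* The card at the origin has no predecessor, because a predecessor would make the cube $\Lambda_\ell$ repeated. So the algorithm carries out step 1. Consider its final state.

Let $t$ be a position that is not bad and whose window is complete. Let $t'\in\Pi$ be a nearest neighbour of $t$. The two windows share an $\ell$-cube. If the window at $t'$ were incomplete, (S) would show that this cube is repeated. So the window at $t'$ is complete.

It remains to see that $\Pi\setminus\bigcup_aQ_a$ is connected. The positions of $\Pi$ at distance exactly one from $Q_a$ form a shell, which meets none of the boxes. The shell is a union of faces, with at least one face perpendicular to each axis because $Q_a$ is much smaller than $\Pi$. Each face is connected, and faces perpendicular to different axes intersect. Since $d\ge2$, the shell is connected. Any path in $\Pi$ between positions outside the boxes can therefore be diverted around them.

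*4. Every remaining island forces repetitions.* Let $U$ be the set of unwritten sites. The sets $Q_a+\Lambda_k$ are pairwise disjoint, and by step 3 every window meeting $U$ lies in one of them. Call the nonempty sets $U_a=U\cap(Q_a+\Lambda_k)$ *islands*, and let $m$ be their number. Choose an *anchor* $z_a$ in each island.

Put $\rho=(2r+1)k$ and $K=(2\rho+1)^d=n^{o(1)}$. The set $Q_a+\Lambda_k$ lies within distance $\rho$ of $z_a$. In particular, $|U|\le mK$.

Call the coordinate $i$ *free* for $U_a$ if $k-1\le u_i\le n-k$ for all $u\in U_a$. The *type* of the island is its number $j$ of free coordinates. The anchor of an island of type $j$ belongs to the set $F_j$ of sites having at least $d-j$ coordinates within $2\rho$ of $\{0,n-1\}$. We have $|F_j|\le n^{j+o(1)}$.

Consider the $2^j$ sign vectors $\sigma\in\{\pm1\}^d$ that are arbitrary in the free coordinates and point away from the nearby boundary in the others. Let $u^\sigma$ maximize $\sigma\cdot u$ over $U_a$, and define
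$$W_\sigma=\{u^\sigma+(\sigma_1b_1,\dots,\sigma_db_d):0\le b_i<k\}.$$
Let $B_\sigma\subset W_\sigma$ be the $\ell$-cube given by $1\le b_i<k$ for all $i$.

The set $W_\sigma$ is a window and lies in $Q_a+\Lambda_k$. By maximality, its only unwritten site is $u^\sigma$. By (S), the cube $B_\sigma$ is repeated inside an incomplete window, and hence at a site within distance $\rho$ of some anchor.

The cubes $B_\sigma$ of different islands are disjoint. So are those of one island. To see this, let $\sigma\ne\sigma'$. Maximality gives $(\sigma-\sigma')\cdot(u^\sigma-u^{\sigma'})\ge0$. A common point of $B_\sigma$ and $B_{\sigma'}$ would give $u^\sigma_i-u^{\sigma'}_i=\sigma_i'b_i'-\sigma_ib_i$ with $b_i,b_i'\ge1$. Then
$$(\sigma-\sigma')\cdot(u^\sigma-u^{\sigma'})=-2\sum_{i:\,\sigma_i\ne\sigma_i'}(b_i+b_i')<0,$$
a contradiction.

*5. Counting the islands.* Fix $\lambda_0,\dots,\lambda_d\in(0,\frac12]$. Suppose that there are $m_j$ islands of type $j$, with $\sum_jm_j=m\ge1$. The anchors and the cubes $B_\sigma$ can be chosen in at most
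$$\prod_j\frac{(|F_j|K^{2^j})^{m_j}}{m_j!}$$
ways. For each choice in which the cubes are disjoint, apply Lemma 3.2. Take for $Y$ the $\rho$-neighbourhood of the anchors, take $M=mK$, and give the parameter $\lambda_j$ to the cubes of the islands of type $j$.

By (10), the probability that $\mathcal E$ holds and exactly $m$ islands remain is at most
$$2\sum_{m_0+\dots+m_d=m}\ \prod_j\frac{y_j^{m_j}}{m_j!}
=\frac2{m!}\Big(\sum_jy_j\Big)^m\le2\Big(e\sum_j\frac{y_j}m\Big)^m,\tag{11}$$
where
$$\frac{y_j}m=n^{\,j-2^jc\varphi(\lambda_j)+o(1)}\;m^{\,2^j\lambda_j-1}.\tag{12}$$
The $o(1)$ terms are uniform in $m$.

Take $\lambda_0=\frac12$, and take $\lambda_j=2^{-j}$ for every $j\ge1$ with $c>c_j$. For these indices, (12) is at most a fixed negative power of $n$, for all $m\ge1$.

In case a) this covers all indices. The sum of (11) over $m\ge1$ tends to zero, so whp no island remains. Since every written letter is correct for every array with the given deck, $T_k(x)=\{x\}$.

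In case c), the remaining indices satisfy $c<c_j$. For each of them, use (3) to choose $\lambda_j<2^{-j}$ with
$$\frac{j-2^jc\,\varphi(\lambda_j)}{1-2^j\lambda_j}<\gamma(c)+\frac\varepsilon2.$$
Then (12) is at most a fixed negative power of $n$ for all $m\ge n^{\gamma(c)+\varepsilon/2}$. The sum of (11) over these $m$ tends to zero. Hence whp $|U|\le Kn^{\gamma(c)+\varepsilon/2}\le n^{\gamma(c)+\varepsilon}$. ∎

## 5. CONCLUSIONS

For decoupled sources in dimension $d\ge2$, and in particular for stationary Gibbs sources with absolutely summable interactions, the overlapping block statistics begin to determine the sample at $k^d\sim c^*\log n$. The constant involves the Rényi entropies of orders $2^j/(2^j-1)$, one for each dimension of a face of the sample. A single efficient algorithm reaches this threshold for all such sources. Below the threshold, away from the values $c_j$, it also attains the optimal exponent of the number of lost sites.

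For general ergodic sources we have determined only the exponential size of the class of arrays with given statistics, which jumps at $k^dh\sim\log n^d$. The behaviour at the critical values of $c$, and exact assembly for sources with hard constraints, are not settled here.
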